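\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vol}{{\rm Vol}}

\begin{document}

\title{On the optimal exponent in the R\'enyi entropy power inequality\\ for uniform distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\beta_{n,k}(r)$ be the least exponent that makes the R\'enyi entropy power of order $r\in(0,1)$ super-additive on $k$ independent random vectors, each uniform on a compact subset of $\R^n$. Marsiglietti and Melbourne stated that for $k=2$ an explicit exponent smaller than $1$ works in all dimensions. We show that this is false for every $r\in(0,1)$, and we find the correct dependence on the parameters: up to absolute constant factors, $(nk)^{2-1/\beta_{n,k}(r)}-1$ equals $rnk$. In particular the exponent is $\max\{\frac12,\frac{\log (nk)}{\log(nk/r)}\}+O(1/\log (nk))$, uniformly in $r$. For two summands, fixed $r$ and $n\to\infty$, we obtain a finer expansion and determine asymptotically the ratio of the radii of the extremal balls.
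\end{abstract}

\section{Introduction}

For a random vector $X$ in $\R^n$ with density $f$, and $r\in(0,1)$, the R\'enyi entropy and the R\'enyi entropy power are
\[
h_r(X)=\frac1{1-r}\log\int_{\R^n}f^r,\qquad N_r(X)=e^{2h_r(X)/n}.
\]
If $X$ is uniform on a set $A$, then $N_r(X)=\Vol(A)^{2/n}$ for every $r$. This paper is about the inequality
\begin{equation}\label{eq:epi}
N_r^\beta(X_1+\dots+X_k)\ge N_r^\beta(X_1)+\dots+N_r^\beta(X_k)
\end{equation}
for independent summands. Its limiting case $r=1$, $\beta=1$ is the Shannon--Stam entropy power inequality (EPI), and its limiting case $r=0$, $\beta=\frac12$ is the Brunn--Minkowski inequality. Dembo, Cover and Thomas \cite{DCT} derived both from the sharp Young inequalities.

For $r>1$, versions of the EPI with a multiplicative constant are due to Bobkov and Chistyakov \cite{BC} and to Ram and Sason \cite{RS}. Versions of the form \eqref{eq:epi} are due to Bobkov and Marsiglietti \cite{BM} and to Li \cite{Li}. For $r<1$, Marsiglietti and Melbourne \cite{MM} proved both forms for log-concave vectors; see also \cite{Rioul,LMM}. Wu and Li \cite{WL} recently showed that the log-concave bounds of \cite{MM} are the best that hold in all dimensions.

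The log-concave exponent blows up as $r\to0$, so it does not lead back to Brunn--Minkowski. For that purpose, Theorems 2 and 3 of \cite{MM} assert that \eqref{eq:epi} holds for two vectors uniform on compact sets, in any dimension, with the exponent
\begin{equation}\label{eq:beta0}
\beta_0(r)=\frac{(1-r)\log2}{2\log2+r\log r-(1+r)\log(1+r)}<1,
\end{equation}
which tends to $\frac12$ as $r\to0$ and to $1$ as $r\to1$. Wu and Li \cite[Corollary 10]{WL} prove this for two sets of equal volume, and show that $\beta_0(r)$ is the best dimension-free exponent in that case. They also point out that the inequality cannot be iterated directly to more summands.

We show that for unequal volumes the assertion is false, and we determine what replaces it. We are not aware of an earlier counterexample. The log-concave theorems of \cite{MM} are not affected.

Let $\beta_{n,k}(r)$ be the least $\beta>0$ such that \eqref{eq:epi} holds for all independent $X_1,\dots,X_k$ uniform on compact sets $A_1,\dots,A_k\subset\R^n$ of positive volume. Equivalently, $2\beta_{n,k}(r)/n$ is the least $\gamma>0$ for which one always has
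\[
e^{h_r(X_1+\dots+X_k)}\ge\big(\Vol(A_1)^\gamma+\dots+\Vol(A_k)^\gamma\big)^{1/\gamma}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $n\ge1$, $k\ge2$ and $r\in(0,1)$,
\begin{equation}\label{eq:main}
\frac{\log(1+c\,rnk)}{\log(nk)}\le 2-\frac1{\beta_{n,k}(r)}\le\frac{\log(1+C\,rnk)}{\log(nk)}.
\end{equation}
Moreover, $\frac12\le\beta_{n,k}(r)\le1$.
\end{theorem}

Thus, up to the constants, the dimension and the number of summands act only through their product. Both numerators in \eqref{eq:main} equal $\max\{0,\log(rnk)\}+O(1)$, so
\[
\beta_{n,k}(r)=\max\left\{\frac12,\ \frac{\log(nk)}{\log(nk/r)}\right\}+O\left(\frac1{\log(nk)}\right)
\]
uniformly in $r$. The passage from the Brunn--Minkowski exponent to the Shannon exponent therefore happens at polynomially small orders: if $r=(nk)^{-\theta}$ with $0<\theta\le1$, the optimal exponent tends to $1/(1+\theta)$ as $nk\to\infty$. For $r\le1/(nk)$, the theorem says that $\beta_{n,k}(r)-\frac12$ is of order $rnk/\log(nk)$. Brunn--Minkowski is thus recovered in each fixed dimension, and at a linear rate, whereas $\beta_0(r)-\frac12$ is of order $r\log(1/r)$.

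For two summands and a fixed order we can be much more precise.

\begin{theorem}\label{thm:fixed}
Fix $r\in(0,1)$ and put $x_n=\dfrac{r\log n\,\log\log n}{\log(1/r)}$. As $n\to\infty$,
\[
\beta_{n,2}(r)=1-\frac{\log(1/r)}{\log(n/x_n)+o(1)}.
\]
For large $n$, equality in \eqref{eq:epi} with this exponent is attained by two Euclidean balls. For any such pairs of balls, the ratio of the smaller radius to the larger is $(1+o(1))\sqrt{x_n/n}$.
\end{theorem}

\begin{corollary}\label{cor:MM}
Consider \eqref{eq:epi} for two vectors uniform on compact sets.
\begin{enumerate}
\item For every $r\in(0,1)$, the least exponent valid in all dimensions is $1$, and $\beta_0(r)$ fails in all sufficiently large dimensions. For $r=1/10$, it fails for the balls of radii $1$ and $1/100$ in $\R^{1000}$.
\item There are absolute constants $c',C',n_0>0$ such that, for $n\ge n_0$, the exponent $\beta_0(r)$ is valid in $\R^n$ when $r\le e^{-C'n/\log n}$, and is not valid when $e^{-c'n/\log n}\le r\le\frac12$.
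\end{enumerate}
\end{corollary}

Our examples consist of one large ball and $k-1$ small ones, which only blur a thin layer around its boundary. The significance of radius ratios near $n^{-1/2}$ is already visible in the work of Szarek and Voiculescu \cite{SV} on restricted Minkowski sums. For the matching inequalities we use the reverse Young inequality, as in \cite{MM}, where it is efficient. It does not detect the entropy gained in a thin boundary layer, and we estimate that gain directly.

\section{Preliminaries}

Throughout, $M=nk$ and $s=r/(1-r)$. The vectors $U,U_1,U_2,\dots$ are independent and uniform on the Euclidean unit ball, whose volume is $\omega_n$. For $a\in(0,\infty)^k$, let $f_a$ be the density of $\sum a_iU_i$, and define $R(a)$ by
\[
R(a)^{n(1-r)}=\omega_n^{r-1}\int f_a^r .
\]
This is the radius of a ball with the same R\'enyi entropy as $\sum a_iU_i$. It is homogeneous of degree one in $a$, non-increasing in $r$, and at most $\|a\|_1$. The density $f_a$ is radial and log-concave, hence radially non-increasing.

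\begin{theorem}[Wang--Madiman \cite{WM}]
The R\'enyi entropy of a sum of independent random vectors does not increase when each density is replaced by its spherically symmetric decreasing rearrangement.
\end{theorem}

Consequently $\beta\ge\beta_{n,k}(r)$ if and only if
\begin{equation}\label{eq:balls}
R(a)\ge\|a\|_{2\beta}\qquad\text{for all }a\in(0,\infty)^k .
\end{equation}
In particular $\beta_{n,k}(r)$ is at least $\frac12$ and is non-decreasing in $r$. We use three equivalent parameters, related by
\[
p=2\beta,\qquad \kappa=2-\frac1\beta,\qquad \frac1p=1-\frac\kappa2,
\]
and we write $\kappa_{n,k}(r)=2-1/\beta_{n,k}(r)$.

\subsection*{The reverse Young inequality}

\begin{theorem}[Brascamp--Lieb \cite{BL}]
Let $r,r_1,\dots,r_k\in(0,1)$ satisfy $\sum1/r_i'=1/r'$, where $m'=m/(m-1)$, and let $c_m=m^{1/m}/|m'|^{1/m'}$. For non-negative functions $f_i$ on $\R^n$,
\[
\|f_1*\dots*f_k\|_r\ge\Big(c_r^{-1}\prod c_{r_i}\Big)^{n/2}\prod\|f_i\|_{r_i}.
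\]
\end{theorem}

We use it in the linearized form familiar from \cite{Li,MM,Rioul}. Let $g(x)=(1+s/x)\log(1+x/s)$. Then
\begin{equation}\label{eq:g}
xg'(x)=1-\frac sx\log\Big(1+\frac xs\Big)>0,\qquad g(x)\le1+\log\Big(1+\frac xs\Big),\qquad g(1)\ge\log\frac1r .
\end{equation}

\begin{lemma}\label{lem:young}
With $\la_i=a_i^p/\|a\|_p^p$,
\begin{equation}\label{eq:young}
2\log\frac{R(a)}{\|a\|_p}\ge\sum_{i=1}^k\la_i\Big(g(1)-g(\la_i)-(1-\kappa)\log\frac1{\la_i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Assume $\|a\|_p=1$ and take $1/r_i=1+\la_i/s$. Then $s\log c_{r_i}=-\la_i\log(\la_i/s)-\la_ig(\la_i)$ and $s\log c_r=\log s-g(1)$. The reverse Young inequality for the densities of the $a_iU_i$ becomes
\[
2\log R(a)\ge\sum\la_i\big(\log(a_i^2/\la_i)+g(1)-g(\la_i)\big).
\]
It remains to note that $a_i^2/\la_i=\la_i^{1-\kappa}$.
\end{proof}

Since $g$ is increasing, the choice $\kappa=1$ gives $\beta_{n,k}(r)\le1$.

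For $k=2$ and weights $(1-\la,\la)$, the right side of \eqref{eq:young} is $G(\la)-(\frac1\beta-1)H(\la)$, where
\[
G(\la)=g(1)-\la g(\la)-(1-\la)g(1-\la),\qquad H(\la)=-\la\log\la-(1-\la)\log(1-\la).
\]
The function $G$ is smooth and strictly concave on $[0,1]$, vanishes at both endpoints, and has $G'(0)=\log(1/r)$. The lemma gives the desired inequality when $\beta\ge H(\la)/(H(\la)+G(\la))$. At $\la=\frac12$ this quotient equals $\beta_0(r)$, and the argument in \cite{MM} takes that value to be the supremum. However, the quotient tends to $1$ as $\la\to0$.

\subsection*{Two direct estimates}

\begin{lemma}\label{lem:sub}
Let $k\ge2$, $0<d_i\le a_i$ and $|z|\le\|a\|_1-\|d\|_1$. Then
\[
(\omega_nf_a(z))^{1/n}\ge\frac1{\|d\|_1}\prod_{i=1}^k\frac{d_i}{a_i}.
\]
If $d_1\ge d_2+\dots+d_k$, the factor $1/\|d\|_1$ may be replaced by $1/d_1$.
\end{lemma}

\begin{proof}
Write $z=\sum z_i$ with $|z_i|\le a_i-d_i$. The density of $a_iU_i$ is at least $(d_i/a_i)^n$ times that of $z_i+d_iU_i$. Hence $f_a(z)\ge f_d(0)\prod(d_i/a_i)^n$. The density $f_d$ is maximal at $0$ and supported in a ball of radius $\|d\|_1$, so $\omega_nf_d(0)\ge\|d\|_1^{-n}$. Under the additional hypothesis, $\omega_nf_d(0)=d_1^{-n}$.
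\end{proof}

Next we describe a perturbed unit ball. For $b\in(0,\infty)^m$, let $W=\sum b_iU_i$, let $u_i$ be the first coordinate of $U_i$, and put
\[
T=\sum b_iu_i,\qquad q(\rho)=\PP(|\rho e_1-W|\le1).
\]
The density of $U+W$ is $q(|z|)/\omega_n$, so
\begin{equation}\label{eq:q}
R(1,b)^{n(1-r)}=n\int_0^\infty q^r\rho^{n-1}\,d\rho=1+n\int_0^\infty(q^r-q)\rho^{n-1}\,d\rho .
\end{equation}
The last integrand is non-negative, so $R(1,b)\ge1$. The density $\varphi$ of $u_i$ is proportional to $(1-u^2)^{(n-1)/2}$ on $(-1,1)$, and
\[
\E u_i^{2j}=\frac{(2j-1)!!}{(n+2)(n+4)\cdots(n+2j)}.
\]
It follows that $\E e^{\xi u_i}\le e^{\xi^2/(2n)}$. Therefore, for $x\ge0$,
\begin{equation}\label{eq:tail}
q(1+x)\le\PP(T\ge x)\le\exp\Big(-\frac{nx^2}{2\|b\|_2^2}\Big).
\end{equation}

The next lemma measures the gain in the boundary layer. Its first step is a lower tail estimate in the spirit of Gluskin and Kwapie\'n \cite{GK}.

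\begin{lemma}\label{lem:layer}
Let $v\in[0,\frac12]^m$ and $y=\sum b_iv_i$. If
\[
4\|b\|_2^2\le y\le\frac1{2n}\qquad\text{and}\qquad r\big(1+n\|v\|_2^2\big)\le\frac1{100},
\]
then $R(1,b)\ge1+y/9$.
\end{lemma}

\begin{proof}
Put $\nu=(n+1)/2\in[1,n]$. Let $\varphi_i$ be the density on $(-1,1)$ proportional to
\[
(1+u)^{\nu(1+v_i)-1}(1-u)^{\nu(1-v_i)-1}.
\]
This is a rescaled beta density with mean $v_i$. Write $D$ for relative entropy and $\psi=\Gamma'/\Gamma$. Since $\psi'(x)\le x^{-1}+x^{-2}\le6/\nu$ for $x\ge\nu/2$,
\[
D(\varphi_i\|\varphi)\le D(\varphi_i\|\varphi)+D(\varphi\|\varphi_i)=\nu v_i\big(\psi(\nu+\nu v_i)-\psi(\nu-\nu v_i)\big)\le12nv_i^2 .
\]
Let $\widetilde\E$ denote expectation when the $u_i$ are independent with densities $\varphi_i$, so that $\widetilde\E T=y$. The function $F(x)=\PP(T\ge x)$ is log-concave, and under the original law $F(T)$ is uniform on $[0,1]$. By Jensen's inequality and the variational formula for relative entropy,
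\[
-\tfrac12\log F(y)\le\widetilde\E\big[-\tfrac12\log F(T)\big]\le\sum D(\varphi_i\|\varphi)+\log\E F(T)^{-1/2}\le12n\|v\|_2^2+\log2 .
\]
Thus $F(y)\ge\frac14e^{-24n\|v\|_2^2}$. Log-concavity and Chebyshev's inequality also give
\[
\frac{F(y+1/2)}{F(y)}\le\frac{F(1/2)}{F(0)}=\PP(|T|\ge\tfrac12)\le4\|b\|_2^2\le\frac12 .
\]

Let $W^\perp=W-Te_1$. Given $u_1,\dots,u_m$, the vectors $U_i-u_ie_1$ are independent, centered and of norm at most $1$. So $|W^\perp|^2\le2\|b\|_2^2$ with conditional probability at least $\frac12$. The event
\[
\{y\le T<y+\tfrac12,\ \ |W^\perp|^2\le2\|b\|_2^2\}
\]
therefore has probability at least $F(y)/4$. On this event,
\[
|(1+y/2)e_1-W|^2\le(1-y/2)^2+y/2\le1.
\]
Hence $q(1+y/2)\ge\frac1{16}e^{-24n\|v\|_2^2}$, and so $q(1+y/2)^r\ge e^{-0.24}>\frac34$.

For $\rho\ge1$ we have $q(\rho)\le\PP(T\ge0)=\frac12$. Thus $q^r-q\ge\frac14$ on $[1,1+y/2]$, and \eqref{eq:q} gives $R(1,b)^n\ge1+ny/8$. Since $ny\le\frac12$, this implies $\log R(1,b)\ge y/9$.
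\end{proof}

\section{Lower bound on the optimal exponent}\label{sec:lower}

\begin{proposition}\label{prop:example}
If $\|b\|_2^2=r/n$, then $R(1,b)^{n(1-r)}\le6$.
\end{proposition}

\begin{proof}
In the first integral of \eqref{eq:q}, use $q\le1$ for $\rho\le1$. For $\rho=1+y/n$, use \eqref{eq:tail} and $\rho^{n-1}\le e^y$. This gives
\[
R(1,b)^{n(1-r)}\le1+\int_0^\infty e^{y-y^2/2}\,dy\le1+\sqrt{2\pi e}<6.\qedhere
\]
\end{proof}

For example, take $n=1000$, $r=1/10$ and $t=1/100$, so that $t^2=r/n$. Then
\begin{equation}\label{eq:numeric}
R(1,t)^{6/5}\le6^{1/750}<1.0024<1.0039<1+t^{6/5}.
\end{equation}
These two balls violate \eqref{eq:epi} for every $\beta\le3/5$, while $\beta_0(1/10)=0.593\ldots$

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $\beta=\beta_{n,k}(r)\in[\frac12,1]$ and $m=k-1$, so that $nm\ge M/2$. We must show $M^\kappa-1\ge crM$. We test \eqref{eq:balls} on $a=(1,t,\dots,t)$ for two values of $t$.

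First let $r\le\frac12$ and $t^2=r/(nm)$. Proposition \ref{prop:example} gives
\[
1+mt^{2\beta}\le6^{4/n}\le1+6^4/n.
\]
Hence $(nm)^{1-\beta}r^\beta\le6^4$, and so $r(nm)^{1-\kappa}\le6^8$. Using monotonicity in $r$ when $r>\frac12$, we obtain
\begin{equation}\label{eq:low1}
M^\kappa\ge c_1rM\quad\text{for all }r\in(0,1),\qquad c_1=6^{-8}/4 .
\end{equation}

Next let $t=1/(nm)$ and $L=\|a\|_1=1+1/n$, and define
\[
I(\theta)=\log\E\big(L^nq(L|U|)\big)^\theta,\qquad0\le\theta\le1 .
\]
This function is strictly convex and $I(0)=I(1)=0$, so $I(1/M)<0$. Also $I(r)=n(1-r)\log(R(a)/L)$. The event $L|U|\ge1+\frac1{2n}$ has probability at least $\frac1{2e}$, and on it $q(L|U|)\le e^{-nm/8}\le e^{-M/16}$ by \eqref{eq:tail}. As $L^n\le e$,
\[
e^{I(1/M)}\le e^{1/M}\Big(1-\frac{1-e^{-1/16}}{2e}\Big).
\]
This keeps $I(1/M)$ away from $0$ for all but finitely many pairs $(n,k)$. Therefore $I(1/M)\le-c_0$ for all pairs, with an absolute $c_0>0$. By convexity,
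\[
n\log\frac L{R(a)}\ge-I(r)\ge c_0rM\qquad\text{for }r\le1/M .
\]
On the other hand, put $w=a/L$. By \eqref{eq:balls} and Jensen's inequality,
\[
\log\frac L{R(a)}\le-\frac1p\log\sum w_i^p\le\frac\kappa2\sum w_i\log\frac1{w_i}=\frac\kappa2\Big(\log L+\frac{\log(nm)}{nL}\Big)\le\frac{2\kappa\log M}n .
\]
Thus $M^\kappa-1\ge\kappa\log M\ge c_0rM/2$ for $r\le1/M$. For $r\ge1/M$, monotonicity gives $M^\kappa\ge1+c_0/2$. Then $M^\kappa-1\ge\frac{c_0}{2+c_0}M^\kappa$, and \eqref{eq:low1} completes the proof.
\end{proof}

\section{Upper bound on the optimal exponent}

We treat separately the orders below and above $1/M$.

\begin{proposition}\label{prop:small}
If $rM\le1/200$, then $\kappa_{n,k}(r)\le100rM/\log M$.
\end{proposition}

\begin{proof}
Let $\kappa=100rM/\log M<1$. We verify \eqref{eq:balls}, assuming that $\|a\|_1=1$ and that $a_1$ is the largest entry. Let $J=\{i:a_i\le\frac12\}$.

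For $|z|=1-\xi<1$, apply Lemma \ref{lem:sub} with $d_i=\min\{a_i,\xi/(2k)\}$ for $i\in J$. If $a_1>\frac12$, take $d_1=\xi/2$ and use the second assertion of the lemma. In either case,
\[
-\frac1n\log(\omega_nf_a(z))\le\sum_{i\in J}\log_+\frac{2ka_i}\xi .
\]
When $z=U$, we have $\PP(\xi<x)\le\min\{1,nx\}$. So for $i\in J$,
\[
\E\log_+\frac{2ka_i}\xi\le\int_0^{2Ma_i}\min\{1,x\}\frac{dx}x\le\min\{2Ma_i,\,1+\log M\}.
\]
Since $R(a)^{n(1-r)}=\E(\omega_nf_a(U))^r$ and $s\le2r$, Jensen's inequality yields
\begin{equation}\label{eq:loss}
-\log R(a)\le\sum_{i\in J}2r\min\{2Ma_i,\,1+\log M\}.
\end{equation}
Since $p\le2$ and $p-1\ge\kappa/2$, we also have
\begin{equation}\label{eq:gain}
-\log\|a\|_p\ge\frac1p\Big(1-\sum a_i^p\Big)\ge\sum_{i\in J}\frac{a_i}2\big(1-a_i^{\kappa/2}\big).
\end{equation}

We compare these sums term by term. If $a_i\le M^{-1/2}$, the term in \eqref{eq:gain} is at least $\frac{a_i}2(1-e^{-25rM})\ge10rMa_i$. If $M^{-1/2}<a_i\le\frac12$, then $M>4$, and the term is at least
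\[
\frac{1-2^{-\kappa/2}}{2\sqrt M}\ge\frac\kappa{8\sqrt M}\ge4r\log M\ge2r(1+\log M),
\]
where we used $\log^2M\le3\sqrt M$. In both cases it dominates the corresponding term of \eqref{eq:loss}.
\end{proof}

\begin{proposition}\label{prop:large}
If $rM\ge1$, then $M^{\kappa_{n,k}(r)}\le e^{32}rM$.
\end{proposition}

\begin{proof}
Since $\kappa_{n,k}(r)\le1$, we may assume $r<e^{-32}$. Define $\kappa\in(0,1)$ by $M^\kappa=e^{32}rM$. Then $e^{32}r=M^{\kappa-1}\le r^{1-\kappa}$, so
\begin{equation}\label{eq:param}
rM^{1-\kappa}=e^{-32},\qquad\kappa\log(1/r)\ge32 .
\end{equation}
To verify \eqref{eq:balls}, let $\|a\|_p=1$ and $\la_i=a_i^p$, so that $a_i=\la_i^{1-\kappa/2}$. Call an index \emph{large} if $\la_i\ge8r$, and \emph{small} otherwise. Let $\delta$ be the sum of the $\la_i$ over the small indices.

\medskip\noindent\emph{Case 1: $\delta\ge1/(72n)$.}
We show that the right side of \eqref{eq:young} is non-negative. For small indices, $g(\la_i)\le1+\log9<4$ by \eqref{eq:g}. By concavity,
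\[
\sum_{\rm small}\la_i\log\frac1{\la_i}\le\delta\log\frac k\delta\le\delta\log(72M).
\]
The small indices therefore contribute at least
\[
\delta\big(\log(1/r)-4-(1-\kappa)\log(72M)\big)\ge\delta(32-4-\log72)>0 .
\]
For the large indices, \eqref{eq:g} and the inequality $\log(1+u)\le\sqrt u$ give
\[
g(1)-g(\la)-(1-\kappa)\log\frac1\la\ge\int_\la^1\Big(\kappa-\sqrt{s/x}\Big)\frac{dx}x .
\]
The right side is a concave function of $\log\la$. It vanishes at $\la=1$, and at $\la=r$ it is at least $32-2\sqrt{s/r}>0$. So it is non-negative on $[r,1]$, which settles this case.

\medskip\noindent\emph{Case 2: $\delta<1/(72n)$.}
Reorder and rescale $a$ so that the large weights $\la_i=a_i^p$ sum to $1$. This multiplies every weight by a number in $[1,2]$. Keeping the same notation, we now have
\[
\la_1\ge\dots\ge\la_j\ge8r,\qquad\sum_{i\le j}\la_i=1,\qquad\la_i<16r\ \ (i>j),\qquad\delta=\sum_{i>j}\la_i\le\frac1{36n}.
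\]
Since $\|a\|_p\le1+\delta$, it suffices to prove $R(a)\ge1+\delta$.

We first replace the large summands by a single ball. Let $Y=\sum_{i\le j}a_iU_i$ and $L=\sum_{i\le j}a_i\ge1$. We claim that there are $\rho_0\le L$ and $\eta\in(0,1]$ such that
\begin{equation}\label{eq:merge}
\text{the density of $Y$ is at least $\eta^n$ times that of $\rho_0U$},\qquad\rho_0\eta^s\ge\sqrt L .
\end{equation}
If $j=1$, take $\rho_0=\eta=1$. If $j\ge2$, take
\[
\rho_0=L-\frac{jr}2,\qquad\eta=\prod_{i=2}^j\frac r{4a_i}.
\]
As $a_i\ge\la_i\ge8r$ for $i\le j$, we have $\rho_0\ge\max\{a_1,\frac12\}$. Lemma \ref{lem:sub} with $d_i=r/2$, together with $j\le2^{j-1}$, gives the first part of \eqref{eq:merge}.

For the second part, use $\log(L/\rho_0)\le(L-\rho_0)/\rho_0\le2(j-1)r$ and $s\le2r$ to get
\begin{align*}
\log\frac L{\rho_0\eta^s}\le2r\sum_{i=2}^j\log\frac{4ea_i}r
&=\sum_{i=2}^j\Big(2r\log\frac{4e\la_i}r+r\kappa\log\frac1{\la_i}\Big)\\
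&\le\sum_{i=2}^j\Big(4\sqrt{r\la_i}+\frac\kappa8\la_i\log\frac1{\la_i}\Big).
\end{align*}
The last step uses $\log(4eu)\le2\sqrt u$ for $u\ge8$. The function $\sqrt\la\log(1/\la)$ is unimodal, and since $r<e^{-32}$ its minimum on $[r,\frac12]$ is attained at $r$. So \eqref{eq:param} gives $\kappa\la_i\log(1/\la_i)\ge32\sqrt{r\la_i}$ for $2\le i\le j$. With Jensen's inequality we conclude that
\[
\log\frac L{\rho_0\eta^s}\le\frac\kappa4\sum_{i\le j}\la_i\log\frac1{\la_i}\le\frac12\log\sum_{i\le j}\la_i^{1-\kappa/2}=\frac12\log L .
\]
This proves \eqref{eq:merge}.

If there are no small indices, \eqref{eq:merge} gives $R(a)\ge\rho_0\eta^s\ge1$, as required. Otherwise put $b=(a_i/\rho_0)_{i>j}$. Convolving the first part of \eqref{eq:merge} with the law of the small summands gives
\[
R(a)\ge\rho_0\eta^sR(1,b)\ge\sqrt L\,R(1,b).
\]
If $L\ge2$ we are done, because $R(1,b)\ge1$.

If $L<2$, then $1\le\rho_0\le2$, and we apply Lemma \ref{lem:layer} with $v_i=18\la_i^{\kappa/2}$ for $i>j$. By \eqref{eq:param}, $v_i\le72e^{-16}<\frac12$. We have $y=18\delta/\rho_0$ and $\|b\|_2^2\le\delta$, so
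\[
4\|b\|_2^2\le9\delta\le y\le18\delta\le\frac1{2n}.
\]
By concavity and $\delta\le1/n$,
\[
n\|v\|_2^2=324\,n\sum_{i>j}\la_i^\kappa\le324\,nk^{1-\kappa}\delta^\kappa\le324\,M^{1-\kappa}.
\]
Hence $r(1+n\|v\|_2^2)\le325e^{-32}<1/100$. The lemma gives $R(1,b)\ge1+y/9\ge1+\delta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Write $\kappa=\kappa_{n,k}(r)$. If $rM\le1/200$, Proposition \ref{prop:small} gives $M^\kappa\le e^{100rM}\le1+200rM$. If $rM\ge1/200$, Proposition \ref{prop:large} and monotonicity in $r$ give
\[
M^\kappa\le e^{32}\max\{1,rM\}\le200e^{32}rM.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}

In this section $r$ is fixed, and all constants may depend on $r$. Let $\mathcal E$ and $Z$ be independent standard exponential and standard Gaussian variables. For $\xi>0$, set
\[
\Delta(\xi)=h_r(\mathcal E+\xi Z)-h_r(\mathcal E).
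\]
The following description of the boundary layer of two balls is proved in the appendix.

\begin{lemma}\label{lem:two}
The function $\Delta$ is continuous and positive, and $\Delta(\xi)=\log\xi+O(1)$ for $\xi\ge1$. As $n\to\infty$, uniformly for $0<\tau\le\log n$,
\begin{equation}\label{eq:two}
n\log R(1,\tau/\sqrt n)=\frac{\tau^2}{2r}+\Delta(\tau/r)+o(1).
\end{equation}
There is also $c>0$ such that $n\log R(1,\tau/\sqrt n)\ge c\tau$ for $0<\tau\le1$ and all large $n$.
\end{lemma}

Put $\ell=\log(1/r)$. For $\zeta\in[-1,1]$, let
\[
\eps=\frac\ell{\log(n/x_n)+\zeta},\qquad\beta=1-\eps .
\]
We examine the inequality
\begin{equation}\label{eq:pair}
R(1,t)^{2\beta}\ge1+t^{2\beta},\qquad t=\sqrt{x/n}\in(0,1].
\end{equation}
All estimates below are uniform in $\zeta$ and $x$, and $n$ is taken large.

Suppose first that $x\ge\log^2n$. Put $\la=t^{2\beta}/(1+t^{2\beta})\in[t^2/2,\frac12]$. The properties of $G$ listed after Lemma \ref{lem:young} give $\ell\la/G(\la)=1+O(\la)$ on $(0,\frac12]$. Also $H(\la)\le\la\log(e/\la)$. Since $x_n=o(\log^2n)$,
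\[
\frac{\ell H(\la)}{G(\la)}\le\log\frac1\la+O(1)\le\log\frac n{\log^2n}+O(1)<\log\frac n{x_n}+\zeta-\ell=\frac\ell{1/\beta-1}.
\]
By Lemma \ref{lem:young}, \eqref{eq:pair} holds strictly in this range.

Now let $x\le\log^2n$, and define
\[
Q(x)=\frac1\eps\log\frac{2\beta\log R(1,t)}{\log(1+t^{2\beta})},\qquad K(x)=\log\frac{2rn\log R(1,t)}x .
\]
Inequality \eqref{eq:pair} says that $Q(x)\ge0$. We have $t^{2\beta}\le n^{-1/2}=o(\eps)$ and $\log\beta=-\eps+o(\eps)$. Therefore $\eps Q(x)=-\eps+K(x)+\ell+\eps\log(x/n)+o(\eps)$, that is,
\begin{equation}\label{eq:Q}
Q(x)=\zeta-1+\log\frac x{x_n}+\frac{K(x)}\eps+o(1).
\end{equation}
Recall that $1/\eps\sim(\log n)/\ell$. There are three ranges to consider.

\medskip\noindent\emph{The range $x\le1$.}
The last assertion of Lemma \ref{lem:two} gives $K(x)\ge\frac14\log(e/x)$ for $x$ below a constant $x_0>0$. On $[x_0,1]$, \eqref{eq:two} and the positivity of $\Delta$ bound $K$ below by a positive constant. Hence $K(x)\ge c\log(e/x)$ on $(0,1]$. Since $\log x_n=o(\log n)$, \eqref{eq:Q} shows that $Q\to\infty$ uniformly in this range.

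\medskip\noindent\emph{The range $1\le x\le\log n$.}
Here Lemma \ref{lem:two} gives $K(x)\ge c\log(ex)/x$. Put $v=(\log n)/x\ge1$ and $V=v\log(ex)$. Then $V\ge v$ and $V\ge\log v+\log x=\log\log n$. So $\log(x_n/x)\le2\log V+O(1)$, and
\[
Q(x)\ge c'V-2\log V-O(1)\longrightarrow\infty
\]
uniformly.

\medskip\noindent\emph{The range $\log n\le x\le\log^2n$.}
Here Lemma \ref{lem:two} gives $K(x)=(1+o(1))\,r(\log x)/x$. Thus $K(x)/\eps\ge(1-o(1))\,x_n/x$, and $K(x_n)/\eps\to1$. By \eqref{eq:Q},
\begin{equation}\label{eq:Q2}
Q(x)\ge\zeta-1+\log\frac x{x_n}+(1-o(1))\frac{x_n}x+o(1)\ge\zeta+o(1),\qquad Q(x_n)=\zeta+o(1).
\end{equation}

\medskip
So for fixed $\zeta>0$ and large $n$, \eqref{eq:pair} holds for every $t\in(0,1]$. For fixed $\zeta<0$ and large $n$, it fails at $x=x_n$. By \eqref{eq:balls}, the exponent $\beta_{n,2}(r)$ corresponds to a value $\zeta_n\to0$. This is the stated expansion.

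Finally, fix a large $n$. Since $1<R(1,t)\le1+t$, each $t\in(0,1]$ has a unique exponent giving equality in \eqref{eq:pair}, and this exponent is continuous in $t$. It tends to $\frac12$ as $t\to0$, by the last assertion of Lemma \ref{lem:two}. Its supremum $\beta_{n,2}(r)>\frac12$ is therefore attained. Taking $\zeta=\zeta_n$ above, we see that any $t$ where it is attained lies in the third range and satisfies $Q(x)=0$. The function $\log v+1/v-1$ vanishes only at $v=1$ and tends to infinity at $0$ and at $\infty$. So \eqref{eq:Q2} forces $x/x_n\to1$. \qed

\section{Proof of Corollary \ref{cor:MM}}

The first part follows from Theorem \ref{thm:fixed}, the bound $\beta_{n,2}(r)\le1$, and \eqref{eq:numeric}.

For the second part, let $M=2n$ be large and put
\[
\kappa_0(r)=2-\frac1{\beta_0(r)}=\frac{(1+r)\log(1+r)-r\log(4r)}{(1-r)\log2}.
\]
The exponent $\beta_0(r)$ is valid exactly when $\kappa_0(r)\ge\kappa_{n,2}(r)$. Choose an absolute $r_0\in(0,\frac12)$ such that
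\[
r\log(1/r)\le\kappa_0(r)\le2r\log(1/r)\le\tfrac13\qquad\text{on }(0,r_0].
\]
For $r\le1/M$, Theorem \ref{thm:main} places $\kappa_{n,2}(r)$ between two absolute multiples of $rn/\log n$. Comparing $\log(1/r)$ with $n/\log n$ gives both assertions for these $r$.

It remains to see that $\kappa_{n,2}>\kappa_0$ on $[1/M,\frac12]$. This follows from the lower bound in \eqref{eq:main}:
\begin{itemize}
\item On $[M^{-1},M^{-1/2}]$, we have $\kappa_{n,2}\ge\log(1+c)/\log M$ and $\kappa_0\le(\log M)/\sqrt M$.
\item On $[M^{-1/2},r_0]$, we have $\kappa_{n,2}\ge\frac12-o(1)$ and $\kappa_0\le\frac13$.
\item On $[r_0,\frac12]$, we have $\kappa_{n,2}\to1$ uniformly, while $\max\kappa_0<1$. \qed
\end{itemize}

\section{Concluding remarks}

Uniform distributions do satisfy a family of inequalities joining Brunn--Minkowski to the EPI, but any exponent below $1$ has to depend on the dimension. For a fixed order in high dimension, the worst case is far from the equal-volume case settled in \cite{WL}.

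We have made no attempt to optimize the constants in Theorem \ref{thm:main}. Theorem \ref{thm:fixed} concerns two summands only, and is not claimed to be uniform as $r\to0$ or $r\to1$. The least dimension in which $\beta_0(r)$ fails for some $r$ is at most $1000$ by \eqref{eq:numeric}; we do not know its value.

\appendix
\section{Proof of Lemma \ref{lem:two}}

Let $\overline\Phi(w)=\PP(Z\ge w)$ and $\xi=\tau/r$. The density of $\xi+Z-\mathcal E/\xi$ is $\xi e^{\xi w-\xi^2/2}\,\overline\Phi(w)$, and $h_r(\mathcal E)=\log(1/r)/(1-r)$. Integrating the $r$-th power of this density gives
\begin{equation}\label{eq:identity}
\frac1{1-r}\log\Big(\tau e^{-\tau^2/2}\int_\R e^{\tau w}\,\overline\Phi(w)^r\,dw\Big)=\frac{\tau^2}{2r}+\Delta(\xi).
\end{equation}
In particular $\Delta$ is continuous. It is positive by strict concavity of $x^r$, because the density of $\mathcal E+\xi Z$ is an average of distinct translates of the density of $\mathcal E$.

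Let $\chi$ be the density of $Z+\mathcal E/\xi$. The same concavity argument gives $h_r(Z+\mathcal E/\xi)\ge h_r(Z)$. By H\"older's inequality,
\[
\int\chi^r\le\Big(\int\chi(w)e^{|w|/2}\,dw\Big)^r\Big(\int e^{-s|w|/2}\,dw\Big)^{1-r},
\]
which is bounded for $\xi\ge1$. Hence $\Delta(\xi)=\log\xi+O(1)$ for $\xi\ge1$.

Now let $t=\tau/\sqrt n$ with $0<\tau\le\log n$, and let $q$ correspond to $b=(t)$. Then $q=1$ on $[0,1-t]$ and $q=0$ on $[1+t,\infty)$. Parametrize the remaining interval by
\[
\rho(u)=tu+\sqrt{1-t^2(1-u^2)},\qquad-1\le u\le1 .
\]
Uniformly in $u$,
\begin{equation}\label{eq:rho}
\rho'(u)=t(1+O(t)),\qquad\log\rho(u)=tu-\frac{t^2}2+O(t^3).
\end{equation}
Two spheres of radii $1$ and $t$ whose centers are $\rho(u)$ apart meet in a sphere of radius $t\sqrt{1-u^2}$. Slicing parallel to the line of centers shows that the volume of the intersection of the balls has derivative $-\omega_{n-1}(t\sqrt{1-u^2})^{n-1}$ with respect to that distance. This says that $-q'(\rho(u))=\varphi(u)/t$. Writing $w=\sqrt n\,u$ and $F_n(w)=\PP(\sqrt n\,u_1\ge w)$, we deduce from \eqref{eq:rho} and $nt^3\to0$ that
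\begin{equation}\label{eq:change}
q(\rho)=(1+o(1))F_n(w),\qquad n\rho^{n-1}\,d\rho=(1+o(1))\,\tau e^{\tau w-\tau^2/2}\,dw ,
\end{equation}
uniformly in $w$ and $\tau$. The interval $[0,1-t]$ contributes
\[
(1-t)^n=(1+o(1))\,\tau e^{-\tau^2/2}\int_{-\infty}^{-\sqrt n}e^{\tau w}\,dw
\]
to the first integral in \eqref{eq:q}. Therefore
\[
R(1,t)^{n(1-r)}=(1+o(1))\,\tau e^{-\tau^2/2}\int_\R e^{\tau w}F_n(w)^r\,dw .
\]

The density of $\sqrt n\,u_1$ is proportional to $(1-w^2/n)_+^{(n-1)/2}$. On $|w|\le2n^{1/5}$ it is uniformly $1+o(1)$ times the standard Gaussian density. Also $F_n(w)\le e^{-w^2/2}$ for $w\ge0$, by \eqref{eq:tail}. It follows that $F_n=(1+o(1))\overline\Phi$ uniformly on $(-\infty,n^{1/5}]$. With either $F_n$ or $\overline\Phi$, the range $w>n^{1/5}$ contributes at most
\[
\int_{n^{1/5}}^\infty e^{w\log n-rw^2/2}\,dw=o(1)
\]
to the integral, while $\int_\R e^{\tau w}\overline\Phi^r\ge\overline\Phi(1)$. So $F_n$ may be replaced by $\overline\Phi$, and \eqref{eq:identity} gives \eqref{eq:two}.

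Finally let $\tau\le1$ and $n$ be large. By \eqref{eq:change}, $q\in[0.1,0.6]$ when $0\le w\le1$. Restricting the last integral in \eqref{eq:q} to this range gives $R(1,t)^{n(1-r)}\ge1+c\tau$, which implies the last assertion. \qed

\begin{thebibliography}{99}

\bibitem{BC} S. G. Bobkov and G. P. Chistyakov. Entropy power inequality for the R\'enyi entropy. \emph{IEEE Trans. Inform. Theory} 61 (2015), 708--714.

\bibitem{BM} S. G. Bobkov and A. Marsiglietti. Variants of the entropy power inequality. \emph{IEEE Trans. Inform. Theory} 63 (2017), 7747--7752.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} 20 (1976), 151--173.

\bibitem{DCT} A. Dembo, T. M. Cover and J. A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37 (1991), 1501--1518.

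\bibitem{GK} E. D. Gluskin and S. Kwapie\'n. Tail and moment estimates for sums of independent random variables with logarithmically concave tails. \emph{Studia Math.} 114 (1995), 303--309.

\bibitem{Li} J. Li. R\'enyi entropy power inequality and a reverse. \emph{Studia Math.} 242 (2018), 303--319.

\bibitem{LMM} J. Li, A. Marsiglietti and J. Melbourne. Further investigations of R\'enyi entropy power inequalities and an entropic characterization of $s$-concave densities. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2020. arXiv:1901.10616.

\bibitem{MM} A. Marsiglietti and J. Melbourne. On the entropy power inequality for the R\'enyi entropy of order $[0,1]$. \emph{IEEE Trans. Inform. Theory} 65 (2019), 1387--1396. Theorem numbers refer to arXiv:1710.00800.

\bibitem{RS} E. Ram and I. Sason. On R\'enyi entropy power inequalities. \emph{IEEE Trans. Inform. Theory} 62 (2016), 6800--6815.

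\bibitem{Rioul} O. Rioul. R\'enyi entropy power inequalities via normal transport and rotation. \emph{Entropy} 20 (2018), 641.

\bibitem{SV} S. J. Szarek and D. Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. \emph{Comm. Math. Phys.} 178 (1996), 563--570.

\bibitem{WM} L. Wang and M. Madiman. Beyond the entropy power inequality, via rearrangements. \emph{IEEE Trans. Inform. Theory} 60 (2014), 5116--5137.

\bibitem{WL} H. Wu and Y. Li. Dimension-uniform sharpness in R\'enyi entropy power inequalities. arXiv:2612.24538, 2026.

\end{thebibliography}

\end{document}
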